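\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Limits of SparseHash: sharp bounds on embedding set-similarity via unquantized projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SparseHash estimates the Jaccard coefficient between the supports of two real signals from the zero patterns of their sparse random projections, whatever the amplitudes of the nonzero entries. In this letter, we determine how much can be gained by using an arbitrary random real matrix and keeping the projections at infinite precision, provided that the amplitudes remain arbitrary and the ambient dimension is large enough. For sparsity levels in $[\kmin,\kmax]$, matching the mean square error of MinHash with $s$ hash functions, up to an additive $s^{-2}$, takes
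\[
(1+o(1))\,s\left(1+\log\frac{\kmax}{\max\{s,\kmin\}}\right)
\]
projections, as $s$ and $\kmax/s$ tend to infinity. We also find the optimal order for small additive error with high probability. In suitable asymptotic regimes, we find the optimal variance at known sparsity and the optimal constant for estimating the sparsity level itself. At known large sparsity and Jaccard coefficient $1/2$, an exact real projection is asymptotically worth about $4.06$ SparseHash bits.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Large collections of data are usually compared through short summaries, and it is natural to ask how short these summaries can be. The answer depends on the operations that are allowed in computing them.

In information retrieval, the objects are often sets, the similarity is the Jaccard coefficient $J$, and the summaries are obtained by hashing. The benchmark is MinHash \cite{broder}: with $s$ hash functions it has mean square error (MSE) $J(1-J)/s$, for sets of any size.

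In signal processing, the summary of $u\in\R^n$ is a projection $Au$, where the random matrix $A\in\R^{m\times n}$ is chosen before the signal. The cost is the number $m$ of measurements. Since a real number has unlimited capacity, lower bounds on $m$ do not follow from counting bits.

SparseHash, analyzed by Valsesia, Fosson, Ravazzi, Bianchi and Magli \cite{sparsehash}, connects the two settings. It draws a matrix of density $\gamma$ and records which entries of $Au$ vanish. Theorem~1 of \cite{sparsehash} concerns $N$ real signals with sparsity levels in $[\kmin,\kmax]$. It states that the Jaccard coefficients of their supports are preserved within $\epsilon$, with failure probability at most $N^{2-\beta}$, if
\begin{equation}\label{eq:source}
m>32\,\frac{\log 4+\beta\log N}{\gamma^2\kmin^2\e^{-\gamma\kmax}\epsilon^2}.
\end{equation}
For the best $\gamma$, this is of order $(\kmax/\kmin)^2\beta\epsilon^{-2}\log N$. No assumption is made on the amplitudes.

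SparseHash uses a very particular matrix, and it retains only one bit of each measurement. This letter determines what can be achieved when both restrictions are removed, while the guarantee must still hold for all amplitudes. For $n$ large enough, we prove the following.
\begin{itemize}
\item For small $\epsilon$, the quadratic dependence on $\kmax/\kmin$ in \eqref{eq:source} can be made logarithmic, and we find the optimal order of $m$ in all parameters (Theorem~\ref{thm:tail}).
\item For $s\to\infty$ and $\kmax/s\to\infty$, we find the cost of matching MinHash, with its leading constant (Theorem~\ref{thm:minhash}).
\item For known sparsity $k\gg m\gg1$, we find the optimal asymptotic variance at every $J$ (Theorem~\ref{thm:known}).
\item Estimating sparsity levels up to $K\geq s^2$ with relative MSE $1/s$ takes $(\frac12+o(1))s\log(K/s)$ measurements as $s\to\infty$ (Theorem~\ref{thm:sparsity}).
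\end{itemize}
Each lower bound is matched by a sparse matrix. The lower bounds share one principle: on suitable signals, real measurements reveal only which columns increase the rank when the support is scanned by decreasing amplitude. There are at most $m$ such columns, and this one budget has to serve all sparsity levels.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:schemes} defines the model and the constructions, and Section~\ref{sec:theory} states the results. Section~\ref{sec:numerical} evaluates them in the settings of \cite{sparsehash}, and Section~\ref{sec:conclusions} concludes. Complete proofs are in the Appendix.

\section{Related work}\label{sec:background}
Among the variants of MinHash, we use the bottom-$s$ sketch \cite{broder,bottomk}, which stores the $s$ elements with the smallest hashes. Li and Church \cite{lichurch} showed how known set sizes improve the estimates obtained from such samples. Pagh, St\"ockel and Woodruff \cite{psw} proved lower bounds on the number of bits needed to estimate intersections.

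Concerning projections, most of the literature deals with the sparsity level, also called the $\ell_0$ norm. Sparse random matrices were studied in \cite{ravazzi}, and deterministic matrices in \cite{afm}. In data streams, subsampling at geometrically spaced rates gives linear sketches with $O(\epsilon^{-2}\log n)$ rows \cite{knw}, and it is commonly combined with sparse recovery \cite{jst}. A logarithmic factor is necessary for the number of bits \cite{wy} and for non-adaptive group tests \cite{bshouty}. These lower bounds do not apply to exact real measurements.

The closest work is that of Cohen, Nelson, Sarl\'os, Singhal and Stemmer \cite{cnsss} on adaptive attacks. They place large random entries on a random base set, in order to hide other columns of the matrix. Among other things, this shows that $\Omega(\epsilon^{-2})$ real measurements are needed to estimate the sparsity level within $1\pm\epsilon$. Our Lemma~\ref{lem:mask} is a multilevel form of their device. Their argument works at one scale, with polynomially bounded amplitudes. We are not aware of an earlier lower bound for unrestricted real measurements, for either problem, that has the logarithmic factor in the sparsity range or a sharp constant.

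We borrow three further ideas. The estimator in Theorem~\ref{thm:sparsity} is the martingale estimator of Cohen and Ting \cite{hip,ting} (see also \cite{pwy}), applied to Flajolet--Martin cells \cite{fm}. It normally requires the history of a stream, which we recover from the magnitudes of the projections. For this we use widely spread random weights that make one entry dominate a sum, as in \cite{lizhang}. Finally, Lemma~\ref{lem:osi} is a version of a construction by Gravin, Sun and Tang \cite{gst}.

\section{Linear schemes}\label{sec:schemes}
We write $S_u$ for the support of $u$ and $J_{u,v}=|S_u\cap S_v|/|S_u\cup S_v|$. Given integers $1\leq\kmin\leq\kmax$, a signal $u\in\R^n$ is \emph{admissible} if $\kmin\leq|S_u|\leq\kmax$. Logarithms are natural.

\begin{definition}
A \emph{linear scheme} with $m$ measurements consists of a random seed $\omega$, a matrix $A=A(\omega)\in\R^{m\times n}$, and a measurable decoder $\widehat J=\widehat J(\omega,Au,Av)$. For the sparsity level, the decoder is $\widehat k(\omega,Au)$. Guarantees refer to fixed signals and to the randomness of $\omega$.
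\end{definition}

SparseHash is a linear scheme. Our bounds are expressed through the function
\[
\Phi(s):=\int_0^{\kmax}\min\left\{1,\frac{s}{\max\{x,\kmin\}}\right\}dx .
\]
It equals $\kmax$ if $s\geq\kmax$. Otherwise,
\[
\Phi(s)=s\left(1+\log\frac{\kmax}{k_0}\right),\qquad k_0:=\max\{s,\kmin\}.
\]
Changing $s$ by a constant factor changes $\Phi(s)$ by at most that factor.

\subsection{Computation via hashing}\label{sec:windows}
Like Fast SparseHash \cite{sparsehash}, our constructions use one hash function and a family of windows. Let $h(1),\dots,h(n)$ be independent and uniform in $[0,1)$. A \emph{block} of $b$ rows on a window $W\subseteq[0,1)$ has independent standard Gaussian entries in the columns $j$ with $h(j)\in W$, and zeros elsewhere.

Fix $u$, and let $S=\{j\in S_u:h(j)\in W\}$. Consider a set of fewer than $b$ columns of the window. If it misses an element of $S$, then the measurements of the block almost surely lie outside its span, because the missing column is an independent Gaussian vector. Hence an exhaustive search almost surely recovers $S$ when $|S|<b$, and detects an overflow otherwise. This fact is standard (see, e.g., \cite{frg}). We make no claim on decoding time.

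Let $s<\kmax$ be a positive integer, $\eta\in(0,1]$, $\lambda=1+\eta$ and $T=\lceil\log_\lambda(\kmax/k_0)\rceil$. Set $\gamma_{-1}=0$ and
\[
\gamma_i=\min\{1,\lambda^{i+1}s/\kmax\},\qquad W_i=[\gamma_{i-1},\gamma_i),\qquad i=0,\dots,T.
\]
We put $\lceil(1+\eta+\eta^2)s\rceil$ rows on $W_0$, and $\lceil(\eta+2\eta^2)s\rceil$ rows on each other window. The decoder reads the blocks in order, until the first overflow. It keeps the $s$ recovered indexes with the smallest hashes, or all of them if there are fewer.

\begin{proposition}\label{prop:bottom}
This matrix has at most $(1+O(\eta+\frac1{\eta s}))\Phi(s)$ rows. For each admissible $u$, the decoder returns the bottom-$s$ sketch of $S_u$ with probability at least $1-3\e^{-\eta^4s/16}$.
\end{proposition}

\subsection{Estimation from ordered magnitudes}\label{sec:hip}
For sparsity levels up to $K$, we use one row per window. Given an integer $c$, let $W_i=[(1+1/c)^{-i},(1+1/c)^{1-i})$ for $i=1,\dots,m$. Draw independent weights $w_j$, with $\log w_j$ uniform in $[0,K^6]$. Set $A_{ij}=w_j$ if $h(j)\in W_i$, and $A_{ij}=0$ otherwise. From $y=Au$ we compute
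\begin{equation}\label{eq:hip}
\widehat k=\min\Bigg\{K,\ \sum_{i:\,y_i\neq0}\Bigg(\sum_{l:\,|y_l|\leq|y_i|}|W_l|\Bigg)^{-1}\Bigg\},
\end{equation}
where $|W_l|$ is the width of $W_l$.

\section{Analytical results}\label{sec:theory}
\subsection{Jaccard coefficient}
We begin with the type of guarantee considered in \cite{sparsehash}.

\begin{theorem}\label{thm:tail}
Let $n\geq2\kmax$, $0<\epsilon\leq1/128$ and $0<\delta\leq1/3$. The least number of measurements of a linear scheme such that $\Prob(|\widehat J-J_{u,v}|>\epsilon)\leq\delta$ for all admissible $u,v$ is
\[
\Theta\big(\Phi(\epsilon^{-2}\log(1/\delta))\big),
\]
with absolute implied constants.
\end{theorem}
\noindent\textit{Sketch of the proof.} Scan the columns of $A$ in random order, and let $q_j$ be the probability that the $j$th one increases the rank. Then $\sum_jq_j\leq m$. If half of a support of size $k$ carries very large amplitudes, the decoder sees only a fraction of about $q_{k/2}$ of the other half. A sampling bound forces $q_{k/2}=\Omega(\min\{1,\epsilon^{-2}\log(1/\delta)/k\})$, and we sum over $k$. The upper bound follows from Proposition~\ref{prop:bottom}.\qed

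\medskip
For $N\geq3$ and $\beta\geq3$, the guarantee associated with \eqref{eq:source} therefore costs $\Theta(\Phi(\beta\epsilon^{-2}\log N))$ measurements. Indeed, it follows from the case $\delta=N^{-\beta}$ by the union bound, and it implies the case $\delta=N^{2-\beta}$. In particular, if $\kmax=O(\kmin)$ and $\kmin\geq\beta\epsilon^{-2}\log N$, infinite precision does not improve the order of \eqref{eq:source}.

Taking MinHash as the standard of accuracy, we obtain the leading constant.

\begin{theorem}\label{thm:minhash}
Let $n\geq2\kmax$. As $s\to\infty$ and $\kmax/s\to\infty$, the least number of measurements of a linear scheme such that
\begin{equation}\label{eq:mse}
\E(\widehat J-J_{u,v})^2\leq\frac{J_{u,v}(1-J_{u,v})}{s}+\frac1{s^2}
\end{equation}
for all admissible $u,v$ is $(1+o(1))\Phi(s)$, uniformly in $\kmin$ and $n$.
\end{theorem}
\noindent\textit{Sketch of the proof.} We use near-duplicates whose differences all lie among the smallest amplitudes. A Bayesian computation then gives $q_{(1-o(1))k}\geq(1-o(1))s/k$ for $k\gg s$.\qed

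\subsection{Known sparsity}
In the experiments on text of \cite{sparsehash}, $\gamma$ is tuned to one sparsity level. When that level is known exactly, we can determine the whole variance curve. Let
\[
V(J):=\frac{J(1-J)(1+J)^3}{2(1+3J)}.
\]

\begin{theorem}\label{thm:known}
Let $\kmin=\kmax=k$ and $n\geq k^3$, and let $m\to\infty$ and $k/m\to\infty$.
\begin{itemize}
\item[(a)] Some linear scheme with $m$ measurements has MSE at most $(V(J_{u,v})+o(1))/m$, uniformly over admissible pairs.
\item[(b)] Fix an interval $\mathcal I\subseteq[0,1]$ of positive length. Every linear scheme with $m$ measurements has MSE at least $(\sup_{\mathcal I}V-o(1))/m$ on some admissible pair with $J_{u,v}\in\mathcal I$.
\end{itemize}
\end{theorem}
\noindent\textit{Sketch of the proof.} Each increase of the rank contributes on average at most $(1+t)/(t(1-t))$ to the Fisher information on the overlap fraction $t$. A single block attains this bound.\qed

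\subsection{Sparsity level}
SparseHash originates from sparsity estimation \cite{ravazzi}, to which Theorem~\ref{thm:tail} also applies.

\begin{corollary}
Let $n\geq2$, $\epsilon\leq1/640$, $\delta\leq1/9$ and $s=\epsilon^{-2}\log(1/\delta)$. A linear scheme that estimates $|S_u|$ within a factor $1\pm\epsilon$ with probability $1-\delta$, for each $u\in\R^n$, has $\Omega(\min\{n,s\}\log(2+n/s))$ measurements.
\end{corollary}
\begin{proof}
If $g$ is an independent Gaussian number, $u+gv$ has support $S_u\cup S_v$ almost surely. The estimates for $u$, $v$ and $u+gv$ give $J_{u,v}=(|S_u|+|S_v|)/|S_u\cup S_v|-1$ within $5\epsilon$, with probability at least $1-3\delta$. Apply Theorem~\ref{thm:tail} with $\kmin=1$ and $\kmax=\lfloor n/2\rfloor$.
\end{proof}

For the MSE, the leading constant is half of the one in Theorem~\ref{thm:minhash}.

\begin{theorem}\label{thm:sparsity}
Let $K\geq s^2$ and $n\geq K^4$. As $s\to\infty$, the least number of measurements of a linear scheme such that $\E(\widehat k-|S_u|)^2\leq|S_u|^2/s$ whenever $0\leq|S_u|\leq K$ is
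\[
\left(\tfrac12+o(1)\right)s\log(K/s),
\]
uniformly in $K$ and $n$.
\end{theorem}
\noindent\textit{Sketch of the proof.} Suitable amplitudes hide even the positions at which the rank increases. Under a geometric prior on $|S_u|$, the posterior variance can then be computed exactly, and we integrate over the parameter of the prior. The estimator \eqref{eq:hip} gives the upper bound.\qed

\subsection{The role of the amplitudes}
The signals in our lower bounds are nonnegative, but their dynamic range depends on the scheme and can be enormous. Some feature of this kind is unavoidable, because a known bound on the amplitudes removes the logarithmic factor.

\begin{proposition}\label{prop:bounded}
If all nonzero magnitudes lie in a known interval $[1,R]$, then $s$ real measurements determine $s$ independent MinHash values, at every sparsity level.
\end{proposition}
\begin{proof}
Let $A_{ij}=(4R)^{-\pi_i(j)}$, with independent random permutations $\pi_i$. If $r=\min\pi_i(S_u)$, then $|(Au)_i|\in(4R)^{-r}[2/3,4R/3]$. These intervals are disjoint for different $r$.
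\end{proof}

\section{Numerical comparison}\label{sec:numerical}
We evaluate the asymptotic formulas; no simulation is involved. With the tuning $(1-\gamma)^k=1/2$ of \cite{sparsehash}, corresponding bits of two signals of sparsity $k$ agree independently with probability $2^{(J-1)/(1+J)}$. Inverting this relation gives an estimator of $J$. By the delta method, its asymptotic variance is $V_{\sf sh}(J)/m$, where
\[
V_{\sf sh}(J)=\frac{(1+J)^4}{4\log^22}\left(2^{\frac{1-J}{1+J}}-1\right).
\]
Table~\ref{tab:ratio} compares it with the optimum of Theorem~\ref{thm:known}. At the thresholds $0.5$ and $0.6$ used in \cite{sparsehash}, the best linear scheme saves a factor of about four in the number of measurements. The ratio tends to $2/\log2$ as $J\to1$.

\begin{table}[h]
\centering
\caption{Asymptotic variance times $m$, at known sparsity.}\label{tab:ratio}
\begin{tabular}{l|ccccc}
$J$&0.2&0.5&0.6&0.8&0.9\\\hline
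SparseHash, $m$ bits&0.634&0.685&0.645&0.437&0.252\\
Optimum, $m$ real numbers&0.086&0.169&0.176&0.137&0.083\\
Ratio&7.34&4.06&3.68&3.19&3.02
\end{tabular}
\end{table}

The metagenomic sets in \cite{sparsehash} have $\kmin=4002$ and $\kmax=219972647$. For this range, $(\kmax/\kmin)^2\approx3\cdot10^9$, whereas $\Phi(s)\approx11.9\,s$ for $s\leq4002$.

\section{Conclusion}\label{sec:conclusions}
We have determined how many real projections are needed to compare supports when the amplitudes are arbitrary. At known large sparsity and fixed $J\in(0,1)$, SparseHash is within an explicit constant factor of every linear scheme. Over a range of large sparsity levels, each factor $\e$ in the range costs asymptotically one measurement per MinHash value. We have not determined the leading constant in Theorem~\ref{thm:tail}, nor the cost when both the amplitudes and the entries of the matrix have limited precision.

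\appendix
\section{Appendix}
\subsection{Notation}
\begin{itemize}
\item $a_1,\dots,a_n$ are the columns of $A$.
\item $\mathcal M$ records which sets of columns are linearly independent. It takes finitely many values.
\item A \emph{list} is a sequence $x=(x_1,\dots,x_k)$ of indexes in $\{1,\dots,n\}$. It is \emph{simple} if its entries are distinct.
\item Position $j$ is a \emph{pivot} if $a_{x_j}\notin\mathrm{span}(a_{x_1},\dots,a_{x_{j-1}})$. A list has at most $m$ pivots.
\item The \emph{trace} of $x$ is obtained by replacing each non-pivot entry with $*$. The \emph{word} of $x$ is obtained by deleting these entries. Both are determined by $x$ and $\mathcal M$.
\end{itemize}
Truncation does not increase errors, so we assume $\widehat J\in[0,1]$ and $\widehat k\in[0,K]$.

\subsection{Proof of Proposition \ref{prop:bottom}}
The number of rows follows from $T\leq1+(1+1/\eta)\log(\kmax/k_0)$. For the probability, we may assume $\eta^4s\geq16$, as the claim is otherwise void.

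Let $k=|S_u|$, and let $I$ be the least $i\geq0$ with $\lambda^i\max\{k,s\}\geq\kmax$. Then $I\leq T$ and $\lambda^Ik\leq\lambda\kmax$. Let $N_i$ be the number of elements of $S_u$ hashed into $W_i$, and $\mu_i=\E N_i$. We have
\[
\mu_0\leq\lambda s,\qquad\mu_i\leq\eta\lambda s\quad(1\leq i\leq I),\qquad\sum_{i\leq I}\mu_i\leq\lambda^2s\leq4s.
\]
An overflow in a window $i\leq I$ thus implies $N_i-\mu_i\geq\eta^2s$. Let $f(x)=\e^x-1-x\geq0$ and $\theta=\eta^2/8$. The binomial moment generating function gives
\[
\sum_{i\leq I}\E f(\theta(N_i-\mu_i))\leq\sum_{i\leq I}(\e^{\theta^2\mu_i}-1)\leq\e^{4s\theta^2}.
\]
Since $f(x)\geq\e^x/2$ for $x\geq2$, the probability that one of these windows overflows is at most $2\e^{4s\theta^2-\theta\eta^2s}=2\e^{-\eta^4s/16}$.

If $\gamma_I=1$, the windows up to $I$ contain the whole support. Otherwise $k\gamma_I\geq\lambda s$, and by Chernoff's bound they contain at least $s$ elements, except with probability $\e^{-\eta^2s/4}$. Outside these exceptional events, the output is the bottom-$s$ sketch.\qed

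\subsection{Proof of Theorem \ref{thm:tail}}
We first reduce real measurements to traces.

\begin{lemma}\label{lem:mask}
Fix $A$, a list $x$ with pivot set $B$, and integers $\tau_1<\dots<\tau_k$. Let $g_1,\dots,g_k$ be independent and uniform in $[1,2]$. As $M\to\infty$, the total variation distance between
\[
\sum_{j=1}^kM^{-\tau_j}g_ja_{x_j}\qquad\text{and}\qquad\sum_{j\in B}M^{-\tau_j}g_ja_{x_j}
\]
tends to zero.
\end{lemma}
\begin{proof}
For $j\notin B$, write $a_{x_j}=\sum_{i\in B,\,i<j}c_{ij}a_{x_i}$. The first sum equals $\sum_{i\in B}M^{-\tau_i}(g_i+e_i)a_{x_i}$, where
\[
e_i=\sum_{j\notin B,\,j>i}c_{ij}M^{\tau_i-\tau_j}g_j.
\]
The vector $(e_i)$ is independent of $(g_i)_{i\in B}$. Shifting a uniform point of a unit cube by $(e_i)$ changes its law by at most $\sum_i|e_i|\leq\frac2M\sum_{i,j}|c_{ij}|$ in total variation.
\end{proof}

\begin{lemma}\label{lem:reduction}
For each linear scheme, there is a randomized rule that maps $\mathcal M$ and the traces of two lists of length at most $n$ to an estimate $\widehat J\in[0,1]$, with the following property. Let $x,x'$ be simple lists, whose sets of entries have Jaccard coefficient $J$. Any upper bound on $\Prob(|\widehat J-J|>\epsilon)$ or on $\E(\widehat J-J)^2$ that the scheme satisfies for all nonnegative signals with these two supports is satisfied by the rule on $x,x'$.
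\end{lemma}
\begin{proof}
For a given $M$, consider the following rule. Draw a seed conditionally on $\mathcal M$. For each trace, form the second sum in Lemma~\ref{lem:mask}, with $\tau_j=j$ and fresh variables $g_j$. Give the two sums to the decoder.

Compare this with running the scheme on the signals with nonzero entries $u_{x_j}=M^{-j}g_j$ and $v_{x'_j}=M^{-j}g'_j$. These signals are independent of the seed, so the assumed bound holds for them. By Lemma~\ref{lem:mask} and bounded convergence over the seed, the total variation distance between the two outputs tends to zero as $M\to\infty$.

A rule consists of finitely many probability measures on $[0,1]$, one for each input. Along a sequence $M\to\infty$ they all converge weakly. Both losses are bounded and lower semicontinuous, so the limiting rule satisfies the bound.
\end{proof}

Now let $x_1,\dots,x_n$ be a uniformly random ordering of the indexes, independent of $A$. Let $q_j$ be the probability that $j$ is a pivot.

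\begin{lemma}\label{lem:budget}
We have $q_1\geq q_2\geq\dots\geq q_n$ and $\sum_jq_j\leq m$.
\end{lemma}
\begin{proof}
By exchangeability, $q_{j+1}\leq\Prob(a_{x_{j+1}}\notin\mathrm{span}(a_{x_2},\dots,a_{x_j}))=q_j$. The sum is the expected rank of $A$.
\end{proof}

We build the hard pairs from this ordering. Fix $k\in[\kmin,\kmax]$ and $1\leq L\leq k$, and set $p=k-L$. Let $\xi\in\{0,1\}^L$ be independent of $A$ and of the ordering, and let $D=\sum_l\xi_l$. The first list is $(x_1,\dots,x_k)$. The second is obtained from it by replacing $x_{p+l}$ with $x_{k+l}$ whenever $\xi_l=1$. Both are simple, and their Jaccard coefficient $J(D)=(k-D)/(k+D)$ satisfies
\begin{equation}\label{eq:slope}
|J(D)-J(D')|\geq\frac{2k}{(k+L)^2}|D-D'|.
\end{equation}

\begin{lemma}\label{lem:visible}
There is a set $\mathcal V\subseteq\{1,\dots,L\}$, determined by $\mathcal M$ and the ordering, with $\E|\mathcal V|\leq2Lq_{p+1}$, such that the traces depend on $\xi$ only through $\xi_{\mathcal V}=(\xi_l)_{l\in\mathcal V}$.
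\end{lemma}
\begin{proof}
Put $l$ in $\mathcal V$ if $a_{x_{p+l}}$ or $a_{x_{k+l}}$ lies outside $\mathrm{span}(a_{x_1},\dots,a_{x_p})$. Each of the two events has probability $q_{p+1}$. If $l\notin\mathcal V$, then for either value of $\xi_l$ position $p+l$ is not a pivot, and it has no effect on the later spans.
\end{proof}

\subsubsection*{Conclusion of the proof of Theorem \ref{thm:tail}}
Let $s=\epsilon^{-2}\log(1/\delta)$.

\emph{Upper bound.} If $\lceil s\rceil\geq\kmax$, one block of $\kmax+1$ rows on $[0,1)$ recovers both supports. Otherwise, apply Proposition~\ref{prop:bottom} with $\lceil s\rceil$ and $\eta=1$. The two bottom sketches determine the bottom sketch of $S_u\cup S_v$, and which of its elements lie in $S_u\cap S_v$. This is a uniform sample without replacement, or the whole union. By Hoeffding's inequality \cite{hoeffding}, the sample proportion errs by more than $\epsilon$ with probability at most $2\e^{-2\epsilon^2s}$. The total failure probability is at most $2\delta^2+6\e^{-s/16}\leq\delta$.

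\emph{Lower bound.} By taking the median of a constant number of independent copies, we may assume $\delta\leq1/500$. Apply the rule of Lemma~\ref{lem:reduction} to the hard pairs with $L=\lceil k/2\rceil$. We claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:claim}
q:=q_{\lfloor k/2\rfloor+1}\geq c_0\min\{1,s/k\}.
\end{equation}
If $L<16$, compare $D=0$ with $D=L$. Their coefficients differ by at least $2/3$, and their traces coincide when $\mathcal V=\emptyset$. Hence $\Prob(\mathcal V=\emptyset)\leq2\delta$, so $2Lq\geq1-2\delta$ and \eqref{eq:claim} holds. We may now assume $L\geq16$ and $q\leq1/16$.

Let $\Delta=\lfloor4k\epsilon\rfloor+1\leq8\epsilon L+1\leq L/8$. Draw $\xi$ uniformly among the vectors of weight $D$, where either $D=\lfloor L/2\rfloor$ or $D=\lfloor L/2\rfloor+\Delta$. By \eqref{eq:slope}, the two coefficients differ by more than $2\epsilon$. The rule therefore gives a test whose two error probabilities sum to at most $2\delta$.

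Condition on $\mathcal M$ and the ordering. By Markov's inequality, with probability at least $1/2$ we have $r:=|\mathcal V|\leq4Lq\leq L/4$. In that case, read the bits of $\xi_{\mathcal V}$ one at a time. After $i<r$ bits containing $X$ ones, the next is one with probability $(D-X)/(L-i)$. Under both hypotheses this lies in $[1/8,7/8]$, and the two values differ by at most $4\Delta/(3L)$.

The Kullback--Leibler divergence between Bernoulli laws of parameters $a,b$ is at most $(a-b)^2/(b(1-b))$. By the chain rule, the divergence between the two laws of $\xi_{\mathcal V}$ is thus at most $17r\Delta^2/L^2\leq Cr\epsilon^2+1$, where $C=2176$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that the errors of any test between two laws at divergence $d$ sum to at least $\e^{-d}/2$. Hence
\[
2\delta\geq\tfrac14\exp(-4CLq\epsilon^2-1).
\]
Since $\delta\leq(8\e)^{-2}$, we get $4CLq\epsilon^2\geq\frac12\log(1/\delta)$, which proves \eqref{eq:claim}. Finally, Lemma~\ref{lem:budget} gives
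\[
2m\geq\sum_{j=1}^{\kmax}q_{\lfloor j/2\rfloor+1}\geq c_0\sum_{j=1}^{\kmax}\min\left\{1,\frac{s}{\max\{j,\kmin\}}\right\}\geq\frac{c_0}2\Phi(s).
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:minhash}}
\emph{Upper bound.} Use Proposition~\ref{prop:bottom} with $\lceil s\rceil$ and $\eta=s^{-1/5}$, and the same sample proportion. With exact sketches it is unbiased, with variance at most $J(1-J)/s$. Decoding failures add at most $6\exp(-s^{1/5}/16)$ to the MSE, which is below $s^{-2}$ for large $s$.

\emph{Lower bound.} Fix $\eta\in(0,1/4)$, let $s\geq\eta^{-3}$, and set $k_1=\max\{\kmin,\lceil s/\eta\rceil\}$. Eventually $k_1\leq\kmax$. For $k\in[k_1,\kmax]$ and $L=\lceil\eta k\rceil$, we claim that
\begin{equation}\label{eq:sharp}
q:=q_{k-L+1}\geq(1-O(\eta))\,s/k.
\end{equation}
We may assume $q\leq s/k$, and hence $q\leq\eta$.

Draw $\theta$ from the $\mathrm{Beta}(1,1/\eta-1)$ law. Given $\theta$, let the $\xi_l$ be independent Bernoulli variables of parameter $\theta$. Then $\E\theta=\eta$ and $\sigma:=\E[\theta(1-\theta)]=\eta(1-\eta)/(1+\eta)$.

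Condition on $\mathcal M$ and the ordering, and let $r=|\mathcal V|$. The posterior of $\theta$ given $\xi_{\mathcal V}$ is a Beta law whose parameters sum to $r+1/\eta$. Its variance is therefore $\E[\theta(1-\theta)\mid\xi_{\mathcal V}]/(r+1/\eta)$. Since $\E[D\mid\theta,\xi_{\mathcal V}]=\sum_{l\in\mathcal V}\xi_l+(L-r)\theta$, we obtain
\[
\E\,\Var(D\mid\xi_{\mathcal V})\geq\sigma\,\frac{(L-r)^2}{r+1/\eta}.
\]
The right-hand side is convex and decreasing in $r\in[0,L]$, and $\E r\leq2Lq\leq2\eta L$. The MSE of the rule is at least the mean posterior variance of $J(D)$. By \eqref{eq:slope} and Jensen's inequality, it is thus at least
\[
\frac{4k^2}{(k+L)^4}\cdot\frac{\sigma(1-2\eta)^2L^2}{2Lq+1/\eta}\geq(1-O(\eta))\frac{4\eta L^2}{k^2(2Lq+1/\eta)}.
\]
On the other hand, $J(1-J)\leq2D/k$ and $\E D=\eta L$. By \eqref{eq:mse}, the MSE is at most
\[
\frac{2\eta L}{ks}+\frac1{s^2}\leq(1+\eta)\frac{2\eta L}{ks}.
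\]
Comparing the two bounds gives $2Lq+1/\eta\geq(1-O(\eta))2Ls/k$. As $1/\eta\leq\eta Ls/k$, this proves \eqref{eq:sharp}.

For real $x\in(0,\kmax]$, take $k=\max\{k_1,\lceil x\rceil\}$. Then $\lceil(1-\eta)x\rceil\leq k-L+1$. Lemma~\ref{lem:budget} and \eqref{eq:sharp} yield
\[
m\geq(1-\eta)\int_0^{\kmax}q_{\lceil(1-\eta)x\rceil}\,dx\geq(1-O(\eta))\,s\left(1+\log\frac{\kmax}{k_1}\right).
\]
If $k_1=\kmin$, then $k_1=k_0$. Otherwise $\log(k_1/k_0)\leq\log(2/\eta)$, while $\log(\kmax/k_1)\to\infty$. In both cases $m\geq(1-O(\eta)-o(1))\Phi(s)$. We conclude by letting $\eta\to0$.\qed

\subsection{Proof of Theorem \ref{thm:known}}
Two sets of size $k$ with $tk$ common elements have Jaccard coefficient $\psi(t)=t/(2-t)$. A direct computation gives
\begin{equation}\label{eq:V}
V(\psi(t))=\psi'(t)^2\,\frac{t(1-t)}{1+t}.
\end{equation}

\emph{Part (a).} Let $\mu=m-m^{2/3}$, and use one block of $m$ rows on $[0,\mu/k)$. Each signal overflows with probability at most $\exp(-m^{1/3}/3)$, which is negligible. Let $X$ and $Y$ count the elements of $S_u\cap S_v$ and of $S_u\triangle S_v$ in the window. The variables $t_1=X/\mu$ and $t_2=1-Y/(2\mu)$ are independent and have mean $t$. Their variances are at most $t/\mu$ and $(1-t)/(2\mu)$, and their fourth central moments are $O(\mu^{-2})$.

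With $w(t)=(1-t)/(1+t)$, the combination $w(t)t_1+(1-w(t))t_2$ has variance at most $t(1-t)/((1+t)\mu)$. Replacing $w(t)$ with $w(\min\{t_1,1\})$ changes it by at most $2|t_1-t|\,|t_1-t_2|$, which has $L^2$ norm $O(1/\mu)$. Let $\widehat t$ be the result, truncated to $[0,1]$, and output $\psi(\widehat t\,)$. We have $\E(\widehat t-t)^4=O(\mu^{-2})$ and
\[
|\psi(\widehat t\,)-\psi(t)|\leq\psi'(t)|\widehat t-t|+2|\widehat t-t|^2.
\]
Together with \eqref{eq:V}, this proves (a).

\emph{Part (b).} Let $x_1,\dots,x_{2k}$ now be independent uniform indexes, and let $t\in(0,1)$. The first list is $(x_1,\dots,x_k)$. Independently for each $l$, the second list has $x'_l=x_l$ with probability $t$, and $x'_l=x_{k+l}$ otherwise. We bound the Fisher information $I(t)$ of an observer who sees $\mathcal M$, the entire first list, and the trace of the second.

Reveal the positions in order. Before position $l$, the observer knows the set of columns outside $\mathrm{span}(a_{x'_1},\dots,a_{x'_{l-1}})$. Let $Q=Q_{l-1}$ be their fraction. The law of $x_l$ does not depend on $t$, and there are two cases.
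\begin{itemize}
\item With probability $Q$, the column $a_{x_l}$ is outside the span. The information in the next entry of the trace is then at most that of the underlying coin, namely $1/(t(1-t))$.
\item With probability $1-Q$, it is inside. The next entry is then $*$ with probability $1-(1-t)Q$, and otherwise it is uniform among the outside columns. Its information is $Q/[(1-t)(1-(1-t)Q)]$.
\end{itemize}
Since $1-Q\leq1-(1-t)Q$, the conditional information of position $l$ is at most $Q(1+t)/(t(1-t))$. The entries of the second list are independent and uniform, so $\sum_l\E Q_{l-1}$ is its expected number of pivots. By the chain rule,
\[
I(t)\leq m\,\frac{1+t}{t(1-t)}.
\]

The model is finite, with probabilities that are polynomials in $t$. Let $\pi$ be a $C^1$ prior density, compactly supported in $(0,1)$, with $I_\pi=\int\pi'^2/\pi<\infty$. The van Trees inequality \cite{gill} states that every estimator satisfies
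\[
\E(\widehat J-\psi(t))^2\geq\frac{(\int\psi'\pi)^2}{\int I\pi+I_\pi}.
\]
Fix $J_0$ in the interior of $\mathcal I$, and $\eta>0$. Choose $\pi$ supported in a closed interval around $\psi^{-1}(J_0)$ that $\psi$ maps into the interior of $\mathcal I$. If this interval is short enough, then by \eqref{eq:V} the right-hand side is at least $(V(J_0)-\eta)/m$ for large $m$.

We apply this to the rule of Lemma~\ref{lem:reduction}. Let $\mathcal E$ be the supremum of the MSE of the scheme over admissible pairs with coefficient in $\mathcal I$. Let $\bar t$ be the fraction of copied positions. Except with probability $O(1/k)$, the $2k$ indexes are distinct, because $n\geq k^3$, and $\psi(\bar t)\in\mathcal I$, by Chebyshev's inequality. On this event, the Jaccard coefficient of the lists is $\psi(\bar t)$. Moreover, $\E(\psi(\bar t)-\psi(t))^2\leq1/k$. Therefore
\[
\frac{V(J_0)-\eta}m\leq\left(\sqrt{\mathcal E+O(1/k)}+k^{-1/2}\right)^2.
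\]
Since $k/m\to\infty$, and $J_0$ and $\eta$ are arbitrary, (b) follows.\qed

\subsection{Proof of Theorem \ref{thm:sparsity}}
A trace reveals the length of its list, so we need a stronger reduction. We include a proof of the following fact (cf.\ \cite{gst}).

\begin{lemma}\label{lem:osi}
For all $K\geq1$ and $\eta>0$, there is a random sequence of positive integers $\tau_1<\dots<\tau_K$, with finite support, such that any two subsequences with fixed index sets of equal size are within $\eta$ in total variation.
\end{lemma}
\begin{proof}
The case $K=1$ is trivial. By induction, let $r_2<\dots<r_K$ be a sequence for $K-1$ and $\eta/2$, and let $r_1$ be an integer larger than all its possible values. Let $C\geq4K^2/\eta$ be an integer, with $C\geq2$. Given $(r_j)$, draw the $d_j$ independently and uniformly in $\{1,\dots,C^{r_j}\}$, and set $\tau_j=d_1+\dots+d_j$.

For $j_1<\dots<j_p$, the first entry and the gaps of the subsequence are
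\[
d_1+(d_2+\dots+d_{j_1}),\qquad d_{j_i}+(d_{j_{i-1}+1}+\dots+d_{j_i-1})\quad(2\leq i\leq p).
\]
The parentheses involve none of the leading terms, and each is at most $K/C$ times the range of its leading term. Hence this vector is within $K^2/C$ of $(d_1,d_{j_2},\dots,d_{j_p})$ in total variation. The latter is obtained from $(r_{j_2},\dots,r_{j_p})$ by a random map that does not depend on the indexes. Two subsequences are thus within $\eta/2+2K^2/C\leq\eta$.
\end{proof}

\begin{lemma}\label{lem:word}
Given a scheme as in Theorem~\ref{thm:sparsity}, there is a randomized rule that maps $\mathcal M$ and the word of a list to $\widehat k\in[0,K]$, with MSE at most $k^2/s$ on every simple list of length $k\leq K$.
\end{lemma}
\begin{proof}
Draw $(\tau_j)$ from Lemma~\ref{lem:osi}, and a seed conditionally on $\mathcal M$. On a word $(b_1,\dots,b_p)$ with $p\leq K$, give $\sum_{i\leq p}M^{-\tau_i}g_ia_{b_i}$ to the decoder. On longer words, output $K$.

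Compare this with the signal whose nonzero entries are $u_{x_j}=M^{-\tau_j}g_j$. The pivot set $B$ is independent of $(\tau_j)$, so given the seed, $(\tau_j)_{j\in B}$ is within $\eta$ of $(\tau_1,\dots,\tau_{|B|})$. By Lemma~\ref{lem:mask} and bounded convergence, the two outputs are within $2\eta$ in total variation for large $M$. Let $\eta\to0$ and take a weak limit, as in Lemma~\ref{lem:reduction}.
\end{proof}

\subsubsection*{Lower bound}
Let $s$ be large, $\alpha\in[4\log s/K,\,1/s]$ and $z=1-\alpha$. Take an infinite list of independent uniform indexes, and cut it at an independent length $k$, with $\Prob(k=j)=\alpha z^j$ for $j\geq0$. Let $\mathcal R$ be the MSE of the rule of Lemma~\ref{lem:word} on this input.

We have $\E k^2\leq2/\alpha^2$. Lists with $k\leq K$ that are not simple contribute at most $K^4/n\leq1$ to $\mathcal R$. Lists with $k>K$ contribute at most $z^K\E(K+k)^2\leq\e^{-\alpha K}(2K^2+4/\alpha^2)$. For large $s$, each of these contributions is at most $1/(s\alpha)^2$. Thus
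\begin{equation}\label{eq:Rupper}
\mathcal R\leq\frac2{s\alpha^2}+\frac2{s^2\alpha^2}.
\end{equation}

We next compute the posterior variance. Condition on $\mathcal M$ and consider a word $b=(b_1,\dots,b_p)$. For $0\leq i\leq p$, let $f_i$ be the number of non-pivots preceded by exactly $i$ pivots. Let $\rho_i$ be $z$ times the fraction of columns in $\mathrm{span}(a_{b_1},\dots,a_{b_i})$. The joint probability of $b$ and $f_0,\dots,f_p$ is
\[
\alpha\,(z/n)^p\prod_{i=0}^p\rho_i^{f_i}.
\]
Given $b$, the $f_i$ are therefore independent geometric variables. Since $k=p+\sum_if_i$,
\[
\Var(k\mid\mathcal M,b)=\sum_{i=0}^p\frac{\rho_i}{(1-\rho_i)^2}=\sum_{i=0}^p\E[f_i+1\mid\mathcal M,b]\left(\frac1{1-\rho_i}-1\right).
\]
Here $f_i+1$ is the number of $j\in\{0,\dots,k\}$ such that the first $j$ positions contain exactly $i$ pivots. Let $Q_j$ be the fraction of columns outside the span of the first $j$ entries of the infinite list. For the values of $j$ just described, $1-\rho_i\leq Q_j+\alpha$. Since $k$ is independent of the list,
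\[
\mathcal R\geq\sum_{j\geq0}z^j\,\E\left[\frac1{Q_j+\alpha}-1\right].
\]
Apply $1/x\geq2w-w^2x$ with $w=2j/s$. Using $\sum_jjz^j=z/\alpha^2$ and $\sum_jj^2z^j\leq2/\alpha^3$, we get
\[
\mathcal R\geq\frac{4z}{s\alpha^2}-\frac1\alpha-\frac8{s^2\alpha^2}-\frac4{s^2}\sum_{j\geq0}j^2z^j\,\E Q_j.
\]
Combining this with \eqref{eq:Rupper} and multiplying by $\alpha s^2/4$,
\[
\sum_{j\geq0}j^2\alpha(1-\alpha)^j\,\E Q_j\geq\frac{s-5}{2\alpha}-s^2.
\]
Now $\int_0^1j^2\alpha(1-\alpha)^j\,d\alpha\leq1$, and $\sum_j\E Q_j$ is the expected number of pivots, which is at most $m$. Integrating over the allowed values of $\alpha$ gives
\[
m\geq\frac{s-5}2\log\frac K{4s\log s}-s.
\]
As $K\geq s^2$, this is $(\frac12-o(1))s\log(K/s)$.

\subsubsection*{Conclusion of the proof of Theorem \ref{thm:sparsity}}
It remains to analyze the scheme of Section~\ref{sec:hip}. Fix a small $\eta>0$, let $s$ be large in terms of $\eta$, and let $s/2\leq c\leq s$. Take
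\[
m=\lceil\log_{1+1/c}(K/(\eta^2c))\rceil,
\]
so that the windows cover $[x_0,1)$, with $x_0\leq\eta^2c/K\leq\eta^2/c$. The estimate is exact for $u=0$, so let $1\leq k=|S_u|\leq K$.

The probability that two of the numbers $|w_ju_j|$, $j\in S_u$, are within a factor $4$ is at most $2K^{-4}$. This event adds at most $2K^{-2}$ to the MSE. Fix weights outside it, and order $S_u$ by decreasing $|w_ju_j|$. The hashes are still independent and uniform.

In each occupied window, $|y_i|$ is between $2/3$ and $4/3$ times its largest term. Sorting the $|y_i|$ thus gives the order in which the windows are first hit. Let $Q_j$ now be the total width of the windows missed by the first $j$ elements, and let $I_j$ indicate that element $j$ hits a new window. The sum in \eqref{eq:hip} is $Z=\sum_{j\leq k}I_j/Q_{j-1}$, with $0/0=0$. The terms $I_j/Q_{j-1}-\mathbf 1\{Q_{j-1}>0\}$ are martingale differences, so
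\begin{equation}\label{eq:mart}
\sqrt{\E(Z-k)^2}\leq\Bigg(\sum_{j=0}^{k-1}\E[Q_j^{-1}-1;\,Q_j>0]\Bigg)^{1/2}+k\sqrt{\Prob(Q_K=0)}.
\end{equation}
We claim that, for $0\leq j\leq K$,
\begin{equation}\label{eq:inverse}
\E[Q_j^{-1}-1;\,Q_j>0]\leq(1+O(\eta))(j+\eta^2)/c.
\end{equation}
For $j\leq\eta c$, this follows from $Q_j\geq1-(j+\eta^2)/c$.

Let $j>\eta c$ and $\bar q=c/(c+j+1)$. The window containing a point $x$ has width between $x/(2c)$ and $x/c$. Write $Q_j=\sum_iY_i$, where $Y_i=|W_i|$ if $W_i$ is missed and $Y_i=0$ otherwise. Then
\begin{align*}
\E Q_j&\geq\int_0^1(1-x/c)^j\,dx-x_0\geq\bar q-x_0\geq(1-3\eta^2)\bar q,\\
\nu:=\sum_i\E Y_i^2&\leq\int_0^1\frac xc\,\e^{-jx/(2c)}\,dx=O(\bar q^{\,2}/c).
\end{align*}
The indicators of empty bins are negatively associated \cite{dr}. Hence, for $\theta>0$,
\[
\E\e^{-\theta Q_j}\leq\prod_i\E\e^{-\theta Y_i}\leq\exp(-\theta\E Q_j+\theta^2\nu/2),
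\]
and consequently
\begin{equation}\label{eq:lowtail}
\Prob\big(Q_j\leq(1-4\eta^2)\bar q\big)\leq\e^{-\Omega(\eta^4c)}.
\end{equation}

Very small values need a separate bound. Let $r_0=1/(4(c+j))$ and $r\leq r_0$. If $0<Q_j<r$, then some window has width below $r$, and all windows of width at least $r$ are hit. At least $c/2$ windows then have width in $[r,2r]$. A union bound over the elements that hit them gives $\Prob(0<Q_j<r)\leq(2jr)^{c/2}$. Summing over $r=2^{-l}r_0$, $l\geq0$,
\[
\E[Q_j^{-1};\,0<Q_j<r_0]=O\big((c+j)2^{-c/2}\big).
\]
By \eqref{eq:lowtail}, the range $r_0\leq Q_j\leq(1-4\eta^2)\bar q$ contributes at most $4(c+j)\e^{-\Omega(\eta^4c)}$. Therefore $\E[Q_j^{-1};Q_j>0]\leq(1+O(\eta^2))(1+(j+1)/c)$. Subtracting $\Prob(Q_j>0)\geq1-\eta^2$ and using $j>\eta c$, we obtain \eqref{eq:inverse}.

Now insert \eqref{eq:inverse}, and \eqref{eq:lowtail} with $j=K$, into \eqref{eq:mart}. Since $\sum_{j<k}(j+\eta^2)\leq k^2/2$, the total MSE is at most $(1+C_1\eta)k^2/(2c)$, for an absolute constant $C_1$. The choice $c=\lceil(1+C_1\eta)s/2\rceil$ meets the required accuracy, with
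\[
m=\left(\tfrac12+O(\eta)+o(1)\right)s\log(K/s).
\]
Letting $\eta\to0$ completes the proof.\qed

\end{document}
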